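# One Square, One Cut: A Short Proof of the Closed Form for Tropical Polarization Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

The distance between two points of a metric graph, measured in its tropical Jacobian, is the value of a closest vector problem. Zhang et al. (2026) proved that its square is the shortest-path distance less the effective resistance, and that the closest vectors correspond one to one to geodesics. We give a shorter, self-contained proof of their whole theorem. Expanding one square shows that the objective of the closest vector problem is, up to a constant, the energy of a unit flow. Counting the flow across one cut shows that an integral unit flow dominates a path edge by edge, which gives the minimum and all minimizers at once. The proof needs no orthogonal projection, spanning tree, distance potential or decomposition of flows into cycles. The same inequality also identifies the nearly closest lattice vectors with the nearly shortest paths.

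## 1 Introduction

A metric graph $\Gamma$ is a finite network of intervals, and there are several ways to measure the separation of two of its points. The path metric $d_\Gamma$ uses the best single route. The effective resistance, or Arakelov–Green (AG) distance $M_{AG}$, lets a current spread over all routes.

Tropical geometry supplies a third measurement. The Abel–Jacobi map $\Phi$ sends $\Gamma$ to a flat torus, and $d_{\mathrm{Trop}}(x,y)$ is the distance there from $\Phi(x)$ to $\Phi(y)$. Cao & Monod (2025) compute it as a closest vector problem (CVP). The main theorem of Zhang et al. (2026, Theorem 3.3) lists all solutions of this problem and gives its value:

$$d_{\mathrm{Trop}}(x,y)^2=d_\Gamma(x,y)-M_{AG}(x,y).$$

Their proof uses an orthogonal projection to turn the CVP into energy minimization over integral flows. It then makes two separate combinatorial arguments. A duality estimate gives the minimum, and a decomposition into a path and cycles gives the minimizers. We observe that finding a single path inside the flow does both jobs, because the flow and the path can be compared one edge at a time.

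This note contributes the following.

- **A shorter proof at full strength.** Two lemmas of a few lines each give all parts of the theorem, for any two points of any compact connected metric graph and any integral cycle basis (Theorem 3.1). Only elementary linear algebra is assumed.
- **Nearly closest vectors.** The correspondence between lattice vectors and paths continues above the optimum, up to a sharp threshold (Corollary 3.2).

## 2 Related Work

**Tropical distances.** Tropical Jacobians are developed in Mikhalkin & Zharkov (2008), and Baker & Faber (2011) computed the metric behaviour of $\Phi$ along an edge. Theorem 3.1 is due to Zhang et al. (2026), whose proof is the only earlier one that we know. We keep their central idea that the CVP objective and the flow energy differ by a constant.

**Electrical networks.** The description of effective resistance as a minimal energy is Thomson's principle (Doyle & Snell, 1984). Part (i) of the theorem appears in terms of projections in de Jong & Shokrieh (2018, Corollary 7.13). Our Lemma A.1 is a coordinate form of these facts. Its proof uses the classical electrical current, as does that of Zhang et al.

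**Network flows and flow lattices.** The cut in our Lemma A.2 is the reachable-set construction of Ford & Fulkerson (1962), and extracting a path is the usual first step of flow decomposition. Comparisons of norms through supports and signs are also used to find the Voronoi vectors of flow lattices (McCormick et al., 2021, Proposition 2.1; see also Bacher et al., 1997). These tools are standard. Our point is that the first step of flow decomposition supplies all the combinatorics that the theorem needs.

## 3 Methodology

We fix notation, state the theorem, and display the two formulas from which it follows. Appendix A contains the proofs, and Table 2 indexes them.

### 3.1 Metric Graphs and Unit Flows

Let $x,y$ be points of a compact connected metric graph $\Gamma$. Choose a *model* of $\Gamma$ that has $x$ and $y$ as vertices. This is a presentation of $\Gamma$ as a finite multigraph $(V,E)$ without self-loops, with edge lengths $\ell_e>0$ and arbitrarily oriented edges. The incidence matrix $B$ has the column $\delta_v-\delta_u$ for an edge from $u$ to $v$, so $(Bf)_v$ is the net inflow of $f\in\mathbb R^E$ at $v$. Put

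$$D=\operatorname{diag}(\ell_e),\qquad L=BD^{-1}B^\top,\qquad b=\delta_y-\delta_x,\qquad M_{AG}(x,y)=b^\top L^+b,$$

where $L^+$ is the pseudoinverse of the Laplacian $L$.

The *energy* of $f\in\mathbb R^E$ is $\mathcal E(f)=f^\top Df=\sum_e\ell_ef_e^2$. A *unit flow* is a solution of $Bf=b$, and it is *integral* if $f\in\mathbb Z^E$.

Paths have no repeated vertices and, unless stated otherwise, run from $x$ to $y$. The signed edge vector $[\gamma]\in\{0,\pm1\}^E$ of a path $\gamma$ determines $\gamma$. It is an integral unit flow whose energy is the length $\ell(\gamma)$. A *geodesic* is a path of the least possible length, $d_\Gamma(x,y)$.

### 3.2 The Period Lattice and the Closest Vector Problem

Let the rows of $C\in\mathbb Z^{g\times E}$ be any $\mathbb Z$-basis of $H_1(\Gamma;\mathbb Z)=\ker B\cap\mathbb Z^E$. The period matrix $Q=CDC^\top$ is positive definite (Section A.1). The tropical Jacobian is $\mathbb R^g/Q\mathbb Z^g$, with the flat metric given by $Q^{-1}$. The *lift* of a path $\gamma$ is the vector $t_\gamma=CD[\gamma]$, which represents $\Phi(y)-\Phi(x)$.

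Fix any path $\gamma$ and write $t=t_\gamma$. The tropical polarization distance is given by the CVP

$$d_{\mathrm{Trop}}(x,y)^2=\min_{n\in\mathbb Z^g}q(n),\qquad q(n)=(t-Qn)^\top Q^{-1}(t-Qn).\tag{1}$$

We allow $x=y$, when the only path is trivial, and $g=0$, when $q=0$.

### 3.3 The Closed Form

**Theorem 3.1 (Exact tropical distance; Zhang et al., 2026).** *For all choices above, the following hold.*

1. **Lift invariance (i).** *Every path $\gamma$ satisfies* $M_{AG}(x,y)=\ell(\gamma)-t_\gamma^\top Q^{-1}t_\gamma$.

2. **Value and solutions of the CVP (ii).** *We have*
$$d_{\mathrm{Trop}}(x,y)^2=d_\Gamma(x,y)-M_{AG}(x,y).\tag{2}$$
*The equality $t_\gamma^\top Q^{-1}t_\gamma=d_{\mathrm{Trop}}(x,y)^2$ holds precisely when $\gamma$ is a geodesic. The relation $t-Qn=t_\sigma$ is a bijection between the minimizers $n$ in (1) and the geodesics $\sigma$.*

3. **Integrality gap (iii).** *The least energy of a real unit flow is $M_{AG}(x,y)$, and the least energy of an integral one is $d_\Gamma(x,y)$. The second exceeds the first by $d_{\mathrm{Trop}}(x,y)^2$.*

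*The three distances depend only on $\Gamma$, $x$ and $y$.*

The proof writes the unit flows as $f_n=[\gamma]-C^\top n$, using the variable $n$ of the CVP. Expanding a square gives (Lemma A.1)

$$\mathcal E(f_n)=M_{AG}(x,y)+q(n)\qquad(n\in\mathbb R^g).\tag{3}$$

A cut gives, for each integral unit flow $f$, a path $\sigma$ with (Lemma A.2)

$$\mathcal E(f)\ \ge\ \ell(\sigma)+\mathcal E\big(f-[\sigma]\big).\tag{4}$$

By (4), the integral unit flows of least energy are exactly the geodesics. The theorem is then Eq. (3) read three times: at $n=0$, at its real minimum, and at its integer minima.

### 3.4 Nearly Closest Vectors

The last term of (4) gives more than the theorem requires. For $g\ge1$, let $s=\min\{n^\top Qn:0\ne n\in\mathbb Z^g\}$ be the squared length of a shortest nonzero period.

**Corollary 3.2 (Nearly closest vectors are paths).** *The relation $t-Qn=t_\sigma$ is a bijection between the vectors $n\in\mathbb Z^g$ with $q(n)<d_{\mathrm{Trop}}(x,y)^2+s$ and the paths $\sigma$ with $\ell(\sigma)<d_\Gamma(x,y)+s$. In general $s$ cannot be replaced by a larger number.*

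## 4 Comparison and Example

### 4.1 Short Proof versus Original Proof Chain

Table 1 sets the two proofs side by side. The main saving is in the third and fourth rows, where one inequality replaces both the duality estimate and the analysis of its equality case. The other rows shorten the linear algebra and the final deductions. We have counted only the results that Zhang et al. use for their main theorem.

**Table 1:** Steps of the two proofs. Numbers in the middle column refer to Zhang et al. (2026).

| Task | Original proof | This proof |
|---|---|---|
| The rows of $C$ form a real basis | Spanning tree and fundamental cycles (after Definition A.3) | Gaussian elimination |
| Energy versus CVP objective | Projection in coordinates, kernel of $L$, orthogonal decomposition (Lemmas A.4, A.6; Theorems A.7, A.26) | Two quadratics compared at one point |
| Lower bound for integral flows | Passage to the weighted $\ell^1$ norm, then pairing with the potential $d_\Gamma(x,\cdot)$ (Lemma A.29) | One cut, giving (4) |
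| Equality case | Reduction to values $0,\pm1$, decomposition into a path and cycles, exclusion of the cycles (Lemma A.29) | Contained in (4) |
| All CVP solutions | Theorem A.30; (a)⇔(c) of Proposition A.36 and the discussion after it | Both sides of (3) have the same minimizers |
| Independence of the model | A check for each distance, including compatibility of the projection with subdivision (Lemma A.25) | Deduced from part (iii) |

### 4.2 An Example on Three Parallel Edges

Join $x$ to $y$ by edges $e_1,e_2,e_3$ of lengths $1,1,2$. Take $\gamma=e_1$ and the cycle basis $e_1-e_2$, $e_1-e_3$. Then

$$Q=\begin{pmatrix}2&1\\1&3\end{pmatrix},\qquad t=\begin{pmatrix}1\\1\end{pmatrix},\qquad M_{AG}(x,y)=\tfrac25,$$

and Eq. (3) reads

$$(1-n_1-n_2)^2+n_1^2+2n_2^2=\tfrac25+q(n).$$

The integer minimum of $q$ is $\frac35=1-\frac25$. It is attained at $(0,0)$ and $(1,0)$, which correspond to the geodesics $e_1$ and $e_2$. Here $s=2$, and the only other integer vector with $q(n)<\frac35+2$ is $(0,1)$, which corresponds to $e_3$.

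## 5 Conclusion

The closed form for the tropical polarization distance rests on two elementary facts. The CVP objective is a flow energy minus a constant, and an integral unit flow dominates a path. Together they determine the optimal value, every optimal lattice vector, and every lattice vector whose objective exceeds the optimum by less than $s$.

### AI use statement

This note, including its proofs, was written by an AI system.

### Reproducibility statement

The proofs use only the definitions of Section 3 and elementary linear algebra. They rely on no cited result and no machine computation.

## References

R. Bacher, P. de la Harpe, and T. Nagnibeda. The lattice of integral flows and the lattice of integral cuts on a finite graph. *Bull. Soc. Math. France*, 125(2):167–198, 1997.

M. Baker and X. Faber. Metric properties of the tropical Abel–Jacobi map. *J. Algebraic Combin.*, 33:349–381, 2011.

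Y. Cao and A. Monod. Computing the tropical Abel–Jacobi transform and tropical distances for metric graphs. arXiv:2504.11619, 2025.

R. de Jong and F. Shokrieh. Metric graphs, cross ratios, and Rayleigh's laws. arXiv:1810.02638, 2018.

P. G. Doyle and J. L. Snell. *Random Walks and Electric Networks*. Mathematical Association of America, 1984.

L. R. Ford and D. R. Fulkerson. *Flows in Networks*. Princeton University Press, 1962.

S. T. McCormick, B. Peis, R. Scheidweiler, and F. Vallentin. A polynomial time algorithm for solving the closest vector problem in zonotopal lattices. arXiv:2004.07574, version of June 2021.

G. Mikhalkin and I. Zharkov. Tropical curves, their Jacobians and theta functions. In *Curves and Abelian Varieties*, Contemp. Math. 465. American Mathematical Society, 2008.

Y. Zhang, W. Xu, X. Zhou, S. Cao, and Q. Zhang. CLEARMIND: Closed-form Laplacian embeddings of Arakelov–Green resistance for morphological intrinsic neuronal distances. arXiv:2608.04460, 2026.

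## Appendix A: Foundations and Proofs

We omit the arguments $(x,y)$ of the three distances.

**Table 2:** Where each statement is proved.

| Statement | Proof |
|---|---|
| $Q$ is positive definite; $n\mapsto f_n$ lists the unit flows | Section A.1 |
| Eq. (3) | Lemma A.1 |
| Inequality (4) | Lemma A.2 |
| Theorem 3.1 | Section A.4 |
| Corollary 3.2 | Section A.5 |

### A.1 Coordinates for unit flows

The real kernel of an integer matrix is spanned by integer vectors: apply Gaussian elimination over $\mathbb Q$ and clear denominators. For $B$, this shows that the rows of $C$ span $\ker B$. For $C^\top$, whose integer kernel is zero, it shows that these rows are linearly independent over $\mathbb R$, so $Q$ is positive definite.

The unit flows form the coset $[\gamma]+\ker B$. Hence $n\mapsto f_n=[\gamma]-C^\top n$ is a bijection from $\mathbb R^g$ onto the unit flows, and from $\mathbb Z^g$ onto the integral ones. It satisfies

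$$CDf_n=t-Qn.\tag{5}$$

### A.2 The square: the CVP objective as an energy

**Lemma A.1 (Energy identity).** *For all $n\in\mathbb R^g$, we have $\mathcal E(f_n)=M_{AG}+q(n)$.*

*Proof idea.* The two quadratics differ by a constant, which we evaluate at the electrical current.

*Proof.* Both $\mathcal E(f_n)$ and $q(n)$ expand to $n^\top Qn-2n^\top t$ plus a constant, so it suffices to check the identity for one $n$.

Let $h=D^{-1}B^\top L^+b$. The matrix $L=(BD^{-1/2})(BD^{-1/2})^\top$ has the same image as $B$, and this image contains $b=B[\gamma]$. Thus $Bh=LL^+b=b$, so $h=f_n$ for some $n$. For this $n$, Eq. (5) and $CB^\top=0$ give $t-Qn=CDh=0$, whence $q(n)=0$. Finally,

$$\mathcal E(h)=h^\top Dh=(Bh)^\top L^+b=M_{AG}.\qquad\square$$

### A.3 The cut: integral flows dominate paths

**Lemma A.2 (Path domination).** *For every integral unit flow $f$ there is a path $\sigma$ with $\mathcal E(f)\ge\ell(\sigma)+\mathcal E(f-[\sigma])$.*

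*Proof idea.* The flow must reach $y$, and it carries at least one unit on every edge that it uses.

*Proof.* The statement is unaffected by reversing edges, so orient them to make $f\ge0$. Let $S$ consist of $x$ and all vertices reachable from $x$ along directed edges with $f_e>0$. No flow leaves $S$, so the net inflow

$$\sum_{v\in S}(Bf)_v=\mathbf 1[y\in S]-1$$

is nonnegative. Hence $y\in S$, and there is a directed path $\sigma$ from $x$ to $y$ on which $f$ is positive. By integrality, $0\le[\sigma]\le f$. Therefore

$$f_e^2\ge[\sigma]_e^2+(f_e-[\sigma]_e)^2$$

on every edge. Multiply by $\ell_e$ and sum. $\square$

### A.4 The exact distance and its minimizers

*Proof of Theorem 3.1.* Lemma A.1 at $n=0$ is part (i), since the path $\gamma$ was arbitrary.

*Real minimum.* The function $q$ is nonnegative and vanishes at $Q^{-1}t$. By Lemma A.1, the least energy of a real unit flow is $M_{AG}$.

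*Integer minima.* By Lemma A.2, an integral unit flow $f$ has energy at least $d_\Gamma$, and equality forces $f=[\sigma]$ with $\sigma$ a geodesic. Conversely, every geodesic attains this energy. Minimizing the identity of Lemma A.1 over $\mathbb Z^g$ now gives $d_\Gamma=M_{AG}+d_{\mathrm{Trop}}^2$, which proves Eq. (2) and part (iii).

It also shows that $n$ solves (1) exactly when $f_n=[\sigma]$ for a geodesic $\sigma$. By Section A.1, this relation is a bijection between solutions and geodesics. By Eq. (5) and the invertibility of $Q$, a unit flow $f$ is determined by $CDf$, so the relation is equivalent to $t-Qn=t_\sigma$. Part (i) and Eq. (2) give

$$t_\gamma^\top Q^{-1}t_\gamma-d_{\mathrm{Trop}}^2=\ell(\gamma)-d_\Gamma,$$

which completes part (ii).

*Independence of choices.* Part (iii) expresses all three distances through two minimal energies, which do not depend on $C$, $\gamma$ or the orientation. If an edge is subdivided, conservation at the new vertex forces a unit flow to take the same value on both pieces. The unit flows before and after subdivision therefore correspond, with energy and integrality preserved. Any two models have a common subdivision, so they give the same distances. $\square$

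**Remark A.3 (The coordinate-free definition).** The appendix of Zhang et al. also writes $d_{\mathrm{Trop}}^2$ as $\min_{n\in\mathbb Z^g}\mathcal E(\pi[\gamma]-C^\top n)$, where $\pi$ is the $D$-orthogonal projection onto $\ker B$. This agrees with (1). Indeed, $CD([\gamma]-C^\top Q^{-1}t)=0$ gives $\pi[\gamma]=C^\top Q^{-1}t$, and hence $\mathcal E(\pi[\gamma]-C^\top n)=q(n)$.

### A.5 Lattice vectors above the optimum

*Proof of Corollary 3.2.* As shown above, $t-Qn=t_\sigma$ means $f_n=[\sigma]$. Eqs. (2) and (3) give

$$q(n)-d_{\mathrm{Trop}}^2=\mathcal E(f_n)-d_\Gamma.$$

It therefore suffices to show that every integral unit flow $f$ with $\mathcal E(f)<d_\Gamma+s$ is the edge vector of a path. Take $\sigma$ from Lemma A.2 and write $f-[\sigma]=C^\top m$ with $m\in\mathbb Z^g$. Then

$$m^\top Qm=\mathcal E(f-[\sigma])\le\mathcal E(f)-\ell(\sigma)<s,$$

so $m=0$ and $f=[\sigma]$.

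For sharpness, take $x=y$. The only path is trivial and corresponds to $n=0$, whereas a shortest nonzero period has $q(n)=s=d_{\mathrm{Trop}}^2+s$. $\square$
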